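# Two Scatter Matrices Can Separate Identically Distributed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oja, Sirkiä and Eriksson (2006) recover independent components by diagonalizing two scatter matrices simultaneously. They require distinct generalized kurtoses, which excludes identically distributed sources. We show that their estimate does not need this requirement if the scatter matrices are suitably chosen. In each fixed dimension we construct one pair of scatter matrices with the independence property for which the estimate is root-$n$ consistent and asymptotically normal, up to the order and signs of its rows, whenever the sources have continuous distributions and at most one is normal. No moments are assumed. For possibly discrete sources with finite eighth moments and at most one zero excess kurtosis, a corrected FOBI estimate has the limiting distribution of JADE.

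**Keywords:** Affine Equivariance, FOBI, Independence Property, Independent Component Model, JADE, Kurtosis, Multiple Eigenvalues.

## 1 Introduction

Suppose that $\mathbf x_1,\dots,\mathbf x_n$ are independent copies of a $p$-vector

$$\mathbf x=A\mathbf z+\mathbf b,$$

where $A$ is nonsingular and the *sources* $z_1,\dots,z_p$ are independent and non-constant. This is the *independent component (IC) model*. If at most one source is normal, then $A^{-1}$ is determined up to the order, signs and scales of its rows (Comon, 1994).

Oja, Sirkiä and Eriksson (2006) use two scatter matrices $S_1$ and $S_2$ that are diagonal under independence. Scale the sources so that $S_1(\mathbf z)=I$, and write $S_2(\mathbf z)=D=\mathrm{diag}(d_1,\dots,d_p)$. Their Theorem 2 says that, if the *generalized kurtoses* $d_j$ are distinct, then the conditions

$$BS_1(\mathbf x)B'=I,\qquad BS_2(\mathbf x)B'\ \text{ is diagonal}\tag{1}$$

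give $B=A^{-1}$ up to the order and signs of the rows. The *two-scatter estimate* $\hat B$ is any solution of (1) with the scatter matrices evaluated at the empirical distribution. Its known asymptotic expansion has the differences $d_j-d_k$ in the denominators (Ilmonen et al., 2010).

Exchanging two identically distributed sources does not change the law of $\mathbf z$, so their kurtoses are tied for every pair $S_1,S_2$. The population equations (1) then cannot separate them, and the method is regarded as inapplicable.

In this paper we show that the estimate can succeed nevertheless. Sampling typically splits tied eigenvalues by an amount of order $n^{-1/2}$. We construct scatter matrices whose off-diagonal error between tied sources is of smaller order, so that this random split is enough. There are three results.

- A quartic polynomial in a fourth-order tensor gives a scatter matrix with this cancellation (Theorem 1).
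- Any $S_2$ with the independence property can be corrected without changing its values in the IC model. Under root-$n$ consistency, identifiability and a splitting condition, the denominators $d_j-d_k$ then disappear (Theorem 2).
- For one explicit pair, all these conditions hold whenever the sources have continuous distributions and at most one is normal. The estimate is then asymptotically normal, with no assumption on moments or kurtoses (Theorem 3).

Section 2 constructs the scatter matrices. Section 3 proves the theorems and discusses earlier work, and Section 4 gives two examples. The dimension $p\ge2$ is fixed. Vectors, matrices and tensors carry the entrywise Euclidean inner product, $e_1,\dots,e_p$ is the standard basis, and $[C,H]=CH-HC$. Matrix square roots are symmetric. The symbol $P_n$ denotes a signed permutation matrix, which may be random.

## 2 Scatter Matrices and Kurtosis Tensors

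### 2.1 Definitions

A *scatter matrix* is a positive definite functional satisfying $S(A\mathbf x+\mathbf b)=AS(\mathbf x)A'$ for all nonsingular $A$ and all $\mathbf b$. It has the *independence property* if it is diagonal whenever the components of $\mathbf x$ are independent. Functionals are considered only where they exist.

Fix $S_1$ with the independence property, and put $\mathbf x_{st}=S_1(\mathbf x)^{-1/2}\mathbf x$. An affine transformation of $\mathbf x$ changes $\mathbf x_{st}$ by a shift and by the orthogonal matrix $S_1(A\mathbf x)^{-1/2}AS_1(\mathbf x)^{1/2}$. Hence, if a symmetric matrix functional satisfies $C(U\mathbf x+\mathbf b)=UC(\mathbf x)U'$ for orthogonal $U$, then

$$S_1(\mathbf x)^{1/2}\exp\{C(\mathbf x_{st})\}S_1(\mathbf x)^{1/2}\tag{2}$$

is a scatter matrix. It has the independence property if $C$ is diagonal under independence. With (2) as the second scatter matrix, the solutions of (1) are $V'S_1(\mathbf x)^{-1/2}$, where the columns of $V$ are orthonormal eigenvectors of $C(\mathbf x_{st})$.

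A symmetric tensor $K=(K_{abcd})$ is determined by its quartic form $K[u]=\sum K_{abcd}u_au_bu_cu_d$. Orthogonal matrices act on it by $(U\cdot K)[u]=K[U'u]$. We call $K$ *diagonal* if only the entries $K_{jjjj}$ can be nonzero. We write $K_{ab}$ for the matrix $(K_{abcd})_{c,d}$.

**Definition 1** *A kurtosis tensor is a symmetric tensor functional that satisfies $K(U\mathbf x+\mathbf b)=U\cdot K(\mathbf x)$ for orthogonal $U$ and is diagonal whenever $\mathbf x$ has independent components.*

The tensor of fourth cumulants is the classical example. Given a diagonal tensor $\Lambda$ with entries $\lambda_1,\dots,\lambda_p$, define the antisymmetric matrix $\Theta(K)$ by

$$\Theta(K)_{jk}=\frac{\lambda_jK_{jjjk}-\lambda_kK_{jkkk}}{\lambda_j^2+\lambda_k^2},\tag{3}$$

with the value zero if $\lambda_j=\lambda_k=0$.

### 2.2 A Quartic Scatter Matrix

Let $\mathbf K$ be the $p^2\times p^2$ matrix with entry $K_{abcd}$ in row $(ab)$ and column $(cd)$. Put

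$$(M_m)_{jk}=\sum_a(\mathbf K^m)_{(ja),(ka)},\qquad \Phi(K)=2M_4-M_2^2 .$$

Replacing $K$ by $U\cdot K$ conjugates $\mathbf K$ by $U\otimes U$, so $\Phi(U\cdot K)=U\Phi(K)U'$. Also $\Phi(\Lambda)=\mathrm{diag}(\lambda_j^4)$.

**Definition 2** *The quartic scatter matrix $S_\Phi$ associated with $S_1$ and a kurtosis tensor $K$ is (2) with $C(\mathbf x)=\Phi(K(\mathbf x))$.*

It has the independence property. Its off-diagonal entries vanish to first order at a tie.

**Lemma 1** *Put $\ell_j=K_{jjjj}$, and let $\epsilon$ be the norm of the non-diagonal part of $K$. Uniformly for bounded $K$, and for $j\ne k$,*

$$\Phi(K)_{jj}=\ell_j^4+O(\epsilon^2),\qquad 
\Phi(K)_{jk}=(\ell_j^2-\ell_k^2)(\ell_jK_{jjjk}-\ell_kK_{jkkk})+O(\epsilon^2).$$

**Proof** Let $E$ be the non-diagonal part. The diagonal part of $K$ corresponds to the diagonal $p^2\times p^2$ matrix with entries $\ell_{(jj)}=\ell_j$ and $\ell_{(ja)}=0$ for $a\ne j$. The term of $(\mathbf K^m)_{(ja),(ka)}$ that is linear in $E$ is therefore

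$$E_{jaka}\sum_{i=0}^{m-1}\ell_{(ja)}^{\,i}\,\ell_{(ka)}^{\,m-1-i}.$$

For $m\ge2$ it vanishes unless $j\neq k$ and $a\in\{j,k\}$. Thus

$$(M_m)_{jj}=\ell_j^m+O(\epsilon^2),\qquad (M_m)_{jk}=\ell_j^{m-1}K_{jjjk}+\ell_k^{m-1}K_{jkkk}+O(\epsilon^2).$$

It follows that $(M_2^2)_{jj}=\ell_j^4+O(\epsilon^2)$ and

$$(M_2^2)_{jk}=(\ell_j^2+\ell_k^2)(\ell_jK_{jjjk}+\ell_kK_{jkkk})+O(\epsilon^2).$$

Subtract these entries from those of $2M_4$. *Q.E.D.*

### 2.3 Correcting a Scatter Matrix outside the Model

For asymptotic normality at ties we use cancellation of higher order.

Let $H$ be a positive semidefinite linear map. Let $\sigma_i$ be the $i$th elementary symmetric function of its eigenvalues, which is a polynomial in its entries, with $\sigma_0=1$. Put

$$H^{[r]}=\sigma_r^{-1}\sum_{i=0}^{r-1}(-1)^i\sigma_{r-1-i}H^i$$

if $\sigma_r>0$, and $H^{[r]}=0$ otherwise. If $H$ has rank $r$, each nonzero eigenvalue $h$ satisfies $\sum_{i=0}^r(-h)^i\sigma_{r-i}=0$. Consequently $I-H^{[r]}H$ is then the orthogonal projection onto $\ker H$. The map $H\mapsto H^{[r]}$ is smooth near such an $H$.

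Let $q(K)=([K_{ab},K_{cd}])_{a,b,c,d}$. Let $J_K$ be the derivative of this quadratic map on the space of symmetric tensors, and $J_K'$ its adjoint. Define

$$N(K)=K-(J_K'J_K)^{[r]}J_K'\,q(K),\qquad r=\binom{p+3}4-\binom{p+1}2 .$$

On symmetric matrices, define the linear maps

$$L_KC=\sum_{a,b}[K_{ab},[K_{ab},C]],\qquad \Pi_K=I-L_K^{[s]}L_K,\qquad s=\binom p2 .$$

Here $L_K$ is self-adjoint and $\langle C,L_KC\rangle=\sum_{a,b}\|[K_{ab},C]\|^2$. All these constructions commute with orthogonal changes of coordinates.

**Definition 3** *Let $S_2$ be a scatter matrix with the independence property, and let $K$ be a kurtosis tensor. The corrected scatter matrix $S_2^*$ is (2) with*

$$C(\mathbf x)=\Pi_{N(N(K(\mathbf x)))}\log S_2(\mathbf x).$$

If $K$ and $C$ are diagonal, then $q(K)=0$ and $L_KC=0$. Hence $S_2^*=S_2$ *at every distribution in the IC model*. In particular, the correction preserves the independence property, the kurtoses $d_j$, and the population solutions of (1) in the model.

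**Lemma 2** *Let $\Lambda$ be diagonal with at most one $\lambda_j$ equal to zero. Near $\Lambda$ there is a smooth map $K\mapsto V(K)=(v_1,\dots,v_p)$ into the orthogonal matrices, equal to $I$ at diagonal $K$, such that, with $\epsilon=\|K-\Lambda\|$,*

$$V(K)=I-\Theta(K)+O(\epsilon^2),\qquad 
\Pi_{N(N(K))}C=\sum_j(v_j'Cv_j)v_jv_j'+O(\epsilon^4\|C\|).$$

**Proof** Consider the map $(T,\tilde\Lambda)\mapsto\exp(-T)\cdot\tilde\Lambda$, with $T$ antisymmetric and $\tilde\Lambda$ diagonal. Its derivative at $(0,\Lambda)$ produces the tensors $E$ with arbitrary diagonal, with

$$E_{jjjk}=\lambda_jT_{jk},\qquad E_{jkkk}=-\lambda_kT_{jk}\qquad(j\ne k),\tag{4}$$

and with all other types of entries zero. This derivative is injective. A small neighbourhood of $(0,\Lambda)$ therefore parametrizes an embedded manifold $\mathcal M$ of dimension $\binom{p+1}2$, on which $q$ vanishes.

We claim that $\ker J_K$ is the tangent space at each $K\in\mathcal M$. It contains that space, so it suffices to bound its dimension. By equivariance we may take $K=\tilde\Lambda$, with at most one $\tilde\lambda_j$ zero. A tensor $E$ in the kernel satisfies

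$$[\tilde\Lambda_{ab},E_{cd}]+[E_{ab},\tilde\Lambda_{cd}]=0 .$$

Read the $(j,k)$ entry, $j\neq k$, with $a=b=j$. For $c\ne d$ it gives $\tilde\lambda_jE_{cdjk}=0$. Exchanging $j$ and $k$ shows that $E_{cdjk}=0$. Thus only entries with at least three equal indices survive. For $c=d=k$ we get the nontrivial relation $\tilde\lambda_jE_{jkkk}+\tilde\lambda_kE_{jjjk}=0$. The dimension is at most $p+\binom p2$, which proves the claim.

It follows that $J_K'J_K$ has rank $r$ on $\mathcal M$. So $N$ is smooth near $\Lambda$ and fixes $\mathcal M$ pointwise, and its derivative at each point of $\mathcal M$ is the orthogonal projection onto the tangent space. Let $\pi$ be the nearest-point map onto $\mathcal M$, which is smooth near $\Lambda$. Since $K-\pi(K)$ is normal to $\mathcal M$, Taylor's formula at $\pi(K)$ gives

$$N(K)=\pi(K)+O(\|K-\pi(K)\|^2).$$

Applying this twice gives $N(N(K))=\pi(N(K))+O(\epsilon^4)$.

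Write $\pi(N(K))=\exp(-T)\cdot\tilde\Lambda$ and set $V(K)=\exp(-T)$. This equals $I$ for diagonal $K$. The derivative of $\pi\circ N$ at $\Lambda$ is the projection onto the tangent space. Least squares in (4) therefore gives $T=\Theta(K)+O(\epsilon^2)$.

Finally, $L_{\tilde\Lambda}$ annihilates the diagonal of $C$ and multiplies each off-diagonal entry $C_{jk}$ by $\tilde\lambda_j^2+\tilde\lambda_k^2>0$. It thus has rank $s$, the map $\Pi_{\tilde\Lambda}$ extracts the diagonal, and $K\mapsto\Pi_K$ is Lipschitz near $\Lambda$. By equivariance, $\Pi_{\pi(N(K))}C=\sum_j(v_j'Cv_j)v_jv_j'$. The last assertion follows. *Q.E.D.*

### 2.4 Functionals without Moment Conditions

Take independent copies $\mathbf x_1,\dots,\mathbf x_4$ of $\mathbf x$, with average $\bar{\mathbf x}$. Put $\xi=\mathbf x_1-\mathbf x_2$ and $\zeta=\mathbf x_3-\mathbf x_4$. The symmetrized Cauchy M-functional (see Sirkiä et al., 2007) solves

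$$S_1=(p+1)\,\mathrm E\,\frac{\xi\xi'}{1+\xi'S_1^{-1}\xi}.\tag{5}$$

Equation (5) has exactly one positive definite solution if

$$\Pr(\xi\in\mathcal V)<\frac{1+\dim\mathcal V}{p+1}\quad\text{for every proper linear subspace }\mathcal V\tag{6}$$

(Dudley et al., 2009, Theorem 3 of the long version). By uniqueness it is affine equivariant. It has the independence property because, under independence, the law of $\xi$ is invariant under coordinatewise sign changes (Oja et al., 2006, Theorem 1).

Next reweight the joint law of the four copies by the factor $w/\mathrm Ew$, where

$$w=\exp\Big\{-\tfrac12\sum_{a=1}^4\|\mathbf x_a-\bar{\mathbf x}\|^2\Big\}.$$

With $\mathrm{cov}_w$ denoting covariance under the reweighted law, define

$$K(\mathbf x)[u]=\mathrm{cov}_w\{(u'\xi)^2,(u'\zeta)^2\}.\tag{7}$$

This tensor exists for every distribution and has the equivariance required in Definition 1.

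The weight factors over the coordinates. If $\mathbf x$ has independent components, the reweighted law is therefore a product of $p$ exchangeable laws of quadruples. The sign of any single $\xi_a$ or $\zeta_c$ can then be changed without affecting the law of $(\xi,\zeta)$. Hence $\mathrm{cov}_w(\xi_a\xi_b,\zeta_c\zeta_d)$ vanishes unless $a=b$ and $c=d$, and by independence it then vanishes unless $a=c$.

So (7) is a kurtosis tensor. Under independence, its $j$th diagonal entry is $\lambda(F_j)$, where $F_j$ is the $j$th marginal law and $\lambda$ is the univariate version of (7). The definition extends to finite positive measures and is unchanged when the measure is multiplied by a constant.

**Lemma 3** *For every univariate law $F$ we have $\lambda(F)\ge0$, with equality exactly when $F$ is normal or a point mass. With $\delta_t$ the unit mass at $t$, the function*

$$h(t)=\frac{\partial}{\partial\epsilon}\lambda(F+\epsilon\delta_t)\Big|_{\epsilon=0}$$

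*is real analytic, tends to zero at infinity, and satisfies $\int h\,dF=0$. If $\lambda(F)>0$, then $h$ is not identically zero.*

**Proof** Primes denote derivatives in this proof. Put $\varphi(y)=\exp(-y^2/2)$, $g=\varphi*F$ and $u=\log g$. The function $g$ and all its derivatives are bounded and integrable, and vanish at infinity.

The weight $w(t_1,\dots,t_4)$ is proportional to $\int\prod_a\varphi(y-t_a)\,dy$. We can thus generate the reweighted law by drawing $Y$ with density proportional to $g^4$, and then drawing the $t_a$ independently from $\varphi(Y-t)\,dF(t)/g(Y)$. This conditional law has variance $1+u''(Y)$. Hence $\lambda(F)=4\Psi(g)$, where

$$\Psi(g)=\mathrm{var}\,u''(Y)=\frac{\int(gg''-g'^2)^2}{\int g^4}-\left(\frac{\int g^2(gg''-g'^2)}{\int g^4}\right)^2 .$$

This vanishes exactly when $u''$ is constant, that is, when $g$ is proportional to a normal density. Dividing Fourier transforms shows that this happens exactly when $F$ is normal or a point mass.

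After integration by parts, the derivative of $\Psi$ in a direction $v$ is $\int\psi v$. Here $\psi$ is a cubic form in $g,g',\dots,g^{(4)}$, and is therefore integrable. Thus $h=4\psi*\varphi$ is analytic and vanishes at infinity. Also $\int h\,dF=4\int\psi g=0$, because $\Psi(cg)=\Psi(g)$ for $c>0$.

Suppose that $h\equiv0$. The Fourier transform of $\varphi$ has no zeros, so $\psi\equiv0$. Put $\rho=g^4$, $m=\mathrm E\,u''(Y)$ and $f=u''-m$, so that $\int\rho f=0$ and $\int\rho f^2=\Psi\int\rho$. Perturbing $u$ by a smooth compactly supported $\eta$ gives

$$\int\{4\eta\rho(f^2-\Psi)+2\rho f\eta''\}=0 .$$

Therefore $(\rho f)''+2\rho(f^2-\Psi)=0$. The left side of this equation, multiplied by $u'$, is the derivative of

$$Q=u'(\rho f)'-u''\rho f+\tfrac12\rho(f^2-\Psi),$$

so $Q$ is constant. Since $\rho f=g^2(gg''-g'^2-mg^2)$, the three terms of $Q$ and the function $u'\rho f$ are quartic forms in $g$ and its derivatives. They are integrable and vanish at infinity. Hence $Q\equiv0$, and integration by parts gives

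$$0=\int Q=-2\int u''\rho f=-2\Psi\int\rho .$$

Thus $\lambda(F)=0$. *Q.E.D.*

## 3 Independent Component Analysis with Tied Kurtoses

### 3.1 Why Do the Usual Pairs Fail?

By equivariance, $\hat BA$ solves (1) for the unobserved sample $\mathbf z_1,\dots,\mathbf z_n$. We write $\hat S_1$ and $\hat S_2$ for the scatter matrices of that sample, and $\hat K$ for the kurtosis tensor of the vectors $\hat S_1^{-1/2}\mathbf z_i$. Their population values are $I$, $D$ and $\Lambda=K(\mathbf z)$.

Cancellation of the kind found in Lemma 1 is necessary for consistency at a tie.

**Proposition 1** *Suppose that $\hat S_1-I$ and $\hat S_2-D$ are $O_P(n^{-1/2})$, and that $P_n\hat BA\to I$ in probability. If $j\neq k$ and $d_j=d_k$, then $(\hat S_2-d_j\hat S_1)_{jk}=o_P(n^{-1/2})$.*

**Proof** The $j$th row $v'$ of $P_n\hat BA$ satisfies $v\to e_j$ in probability, and $(\hat S_2-d_j\hat S_1)v=\tau\hat S_1v$ for some scalar $\tau$. Rows $j$ and $k$ of the matrix on the left are $O_P(n^{-1/2})$. Coordinate $j$ gives $\tau=O_P(n^{-1/2})$, and coordinate $k$ then gives the assertion. *Q.E.D.*

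For FOBI (Cardoso, 1989; see Section 4.2) with centred continuous sources and finite eighth moments, this entry is to first order the average of a polynomial with leading term $\|\mathbf z\|^2z_jz_k/(p+2)$. That polynomial has positive variance, so FOBI is inconsistent at every tie.

For the positive results we use a standard perturbation bound.

**Lemma 4** *Let $C=\sum_kc_kv_kv_k'+R$, with orthonormal $v_1,\dots,v_p$ and symmetric $R$. Suppose that $\Delta_j=\min_{k\ne j}|c_j-c_k|>2\|R\|$. Then $C$ has a simple eigenvalue within $\|R\|$ of $c_j$, with a unit eigenvector $\hat v_j$ satisfying $\|\hat v_j-v_j\|\le3\|R\|/\Delta_j$.*

**Proof** Weyl's inequality gives the simple eigenvalue $\hat c$. For $k\ne j$ we have $(\hat c-c_k)v_k'\hat v_j=v_k'R\hat v_j$ and $|\hat c-c_k|\ge\Delta_j/2$. The component of $\hat v_j$ orthogonal to $v_j$ thus has norm at most $2\|R\|/\Delta_j$. If the sign is chosen so that $v_j'\hat v_j\ge0$, then $\|\hat v_j-v_j\|$ is at most $\sqrt2$ times this norm. *Q.E.D.*

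### 3.2 General Pairs

We say that random variables $Y_n$ *split at rate* $n^{-a}$ if $1/|Y_n|=O_P(n^a)$, where $1/0=\infty$. This holds whenever $n^aY_n$ has a limiting law with no atom at zero. Our aim is the expansion

$$P_n\hat BA=I+\Theta(\hat K)-\tfrac12(\hat S_1-I)+O_P(n^{-1}).\tag{8}$$

By (3), no difference of kurtoses appears in its denominators.

**Theorem 1** *In the IC model, suppose that $\hat S_1-I$ and $\hat K-\Lambda$ are $O_P(n^{-1/2})$. Suppose also that $\hat K_{jjjj}^4-\hat K_{kkkk}^4$ splits at rate $n^{-1/2}$ whenever $j\ne k$ and $\lambda_j^4=\lambda_k^4>0$. Then the estimate based on $(S_1,S_\Phi)$ satisfies, for suitable $P_n$,*

$$(P_n\hat BA-I)_{jk}=O_P(n^{-1/2})\qquad\text{unless }\lambda_j=\lambda_k=0 .$$

*If at most one $\lambda_j$ is zero, then $P_n\hat BA=I+O_P(n^{-1/2})$. If the $\lambda_j^4$ are distinct, then (8) holds.*

**Proof** Put $\ell_j=\hat K_{jjjj}$ and $G=\mathrm{diag}(\ell_j^4)$. Define $T$ as $\Theta(\hat K)$ with the $\ell_j$ in place of the $\lambda_j$, keeping $T_{jk}=0$ if $\lambda_j=\lambda_k=0$. Then $T=\Theta(\hat K)+O_P(n^{-1})=O_P(n^{-1/2})$.

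For pairs with $\lambda_j=\lambda_k=0$, the leading off-diagonal term in Lemma 1 is $O_P(n^{-2})$. For all other pairs it equals $(\ell_j^4-\ell_k^4)T_{jk}$. Therefore

$$\Phi(\hat K)=G+[G,T]+O_P(n^{-1})=\exp(-T)\,G\exp(T)+O_P(n^{-1}).$$

If $\lambda_j\ne0$, the gap of $G$ at $\ell_j^4$ satisfies $1/\Delta_j=O_P(n^{1/2})$. With probability tending to one, Lemma 4 gives a simple eigenvalue with eigenvector

$$\hat v_j=\exp(-T)e_j+O_P(n^{-1/2})=e_j+O_P(n^{-1/2}).$$

The remaining eigenvectors are orthogonal to $\hat v_j$, so their $j$th coordinates are $O_P(n^{-1/2})$. If only one remains, it is within $O_P(n^{-1/2})$ of the remaining basis vector, up to sign. If the $\lambda_j^4$ are distinct, all gaps have positive limits, and the eigenvector matrix is $\hat V=I-\Theta(\hat K)+O_P(n^{-1})$.

In each case, multiply $\hat V'$ on the right by $\hat S_1^{-1/2}=I-\frac12(\hat S_1-I)+O_P(n^{-1})$. *Q.E.D.*

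The correction gives (8) at ties as well, and it applies to a general second scatter matrix. Put $\hat d_j=(\hat S_2)_{jj}/(\hat S_1)_{jj}$.

**Theorem 2** *Let $S_1$ and $S_2$ have the independence property. In the IC model, suppose that $\hat S_1-I$, $\hat S_2-D$ and $\hat K-\Lambda$ are $O_P(n^{-1/2})$, and that at most one $\lambda_j$ is zero. Suppose also that $\hat d_j-\hat d_k$ splits at rate $n^{-1/2}$ whenever $j\neq k$ and $d_j=d_k$. Then the estimate based on $(S_1,S_2^*)$ satisfies (8).*

**Proof** Put $\hat C=\log(\hat S_1^{-1/2}\hat S_2\hat S_1^{-1/2})$. Let $v_j$ be the columns of $V(\hat K)$ from Lemma 2, and put $c_j=v_j'\hat Cv_j$. The matrix to be diagonalized is $\sum_jc_jv_jv_j'+O_P(n^{-2})$. Suppose that

$$1/|c_j-c_k|=O_P(n)\qquad(j\ne k).\tag{9}$$

Then Lemma 4 gives $\hat V=V(\hat K)+O_P(n^{-1})=I-\Theta(\hat K)+O_P(n^{-1})$, and (8) follows as before.

It remains to verify (9). We have $\hat C=\log D+O_P(n^{-1/2})$, and $v_j=e_j+O_P(n^{-1/2})$ is a unit vector. Hence $c_j=\hat C_{jj}+O_P(n^{-1})$. The $j$th diagonal entry of $\hat S_1^{-1/2}\hat S_2\hat S_1^{-1/2}$ is $\hat d_j+O_P(n^{-1})$. The derivative of the matrix logarithm at $D$, in direction $H$, has diagonal entries $H_{jj}/d_j$. Consequently

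$$c_j=\hat C_{jj}+O_P(n^{-1})=\log\hat d_j+O_P(n^{-1}).\tag{10}$$

So $c_j-c_k$ splits at rate $n^{-1/2}$ if $d_j=d_k$, and has a nonzero limit otherwise. *Q.E.D.*

### 3.3 One Pair for All Continuous Sources

For the functionals of Section 2.4, the splitting condition holds automatically.

**Lemma 5** *Use (5) and (7), and suppose that the sources have continuous distribution functions. Then $S_1(\mathbf z)$ exists, and $\hat S_1$ exists almost surely for $n>p(p+1)$. Both $\hat S_1-I$ and $\hat K-\Lambda$ are averages of bounded, centred functions of the $\mathbf z_i$, up to $O_P(n^{-1})$. If $j\neq k$ and $\lambda_j=\lambda_k>0$, then $\sqrt n(\hat K_{jjjj}-\hat K_{kkkk})$ has a normal limit with positive variance.*

**Proof** *Existence.* Every affine hyperplane has probability zero, so (6) holds for $\mathbf z$. Almost surely no affine hyperplane contains more than $p$ sample points. The empirical law of the differences then gives mass at most $p/n$ to each proper subspace. It satisfies (6) for $n>p(p+1)$.

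*Expansions.* We use Hoeffding's (1948) decomposition in the following form. If $\chi$ is a bounded kernel with $m$ arguments, its average over all $n^m$ sample tuples is

$$\mathrm E\chi+\frac1n\sum_{i=1}^n\sum_{a=1}^m\{\chi_a(\mathbf z_i)-\mathrm E\chi\}+O_P(n^{-1}),$$

where $\chi_a$ is obtained by integrating out all arguments except the $a$th.

Put $\Gamma(S,\xi)=(p+1)\xi\xi'/(1+\xi'S^{-1}\xi)-S$, and let $\Gamma_n(S)$ be its average over the sample differences. Near $S=I$, this kernel and its first two derivatives in $S$ are bounded uniformly in $\xi$. The derivative of $\mathrm E\Gamma$ at $I$ is $-\mathcal A$, where

$$\mathcal AH=H-(p+1)\,\mathrm E\frac{(\xi'H\xi)\,\xi\xi'}{(1+\|\xi\|^2)^2}.$$

By (5), $\|H\|^2=(p+1)\mathrm E\{\|H\xi\|^2/(1+\|\xi\|^2)\}$ for symmetric $H$. The Cauchy–Schwarz inequality then gives

$$\langle H,\mathcal AH\rangle\ge(p+1)\,\mathrm E\frac{\|H\xi\|^2}{(1+\|\xi\|^2)^2}>0\qquad(H\ne0).$$

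With probability tending to one, $S\mapsto S+\mathcal A^{-1}\Gamma_n(S)$ is therefore a contraction, with constant at most $1/2$, of a fixed small ball around $I$. Its fixed point is $\hat S_1$ by uniqueness, so $\hat S_1-I=O_P(n^{-1/2})$. Taylor's formula and Hoeffding's decomposition give

$$\hat S_1-I=\frac1n\sum_i\dot S(\mathbf z_i)+O_P(n^{-1}),\qquad \dot S(t)=2\mathcal A^{-1}\mathrm E\,\Gamma(I,t-\mathbf z).$$

The tensor (7) is a smooth function of expectations of $w$ times polynomials in $\xi$ and $\zeta$. After a linear transformation $W$ of the observations, these kernels and their first two derivatives in $W$ are uniformly bounded for $W$ near $I$. Expanding at $W=\hat S_1^{-1/2}$ gives

$$\hat K-\Lambda=\frac1n\sum_i\{\dot K(\mathbf z_i)+\mathcal L\dot S(\mathbf z_i)\}+O_P(n^{-1}).$$

Here $\mathcal L$ is a fixed linear map, and $\dot K(t)$ is the derivative of (7) when mass is added at $t$. The functions $\dot S$ and $\dot K$ are bounded and centred.

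*Positive variance.* Let $g_l$ and $h_l$ be the functions of Lemma 3 for the source law $F_l$. Fixing one of the four arguments at $t_l$ multiplies the expectation of the $l$th factor of $w$ by

$$\omega_l(t_l)=(\varphi*g_l^3)(t_l)\Big/\int g_l^4,$$

whichever argument is fixed. Since $w$ factors over the coordinates, it follows that

$$\dot K_{jjjj}(t)=h_j(t_j)\prod_{l\ne j}\omega_l(t_l).\tag{11}$$

Each $\omega_l$ is analytic, vanishes at infinity, and satisfies $\int\omega_l\,dF_l=1$. So (11) is analytic and tends to zero as $\|t\|\to\infty$. The function $\dot S$ is also analytic, since $\xi\xi'/(1+\xi'\xi)$ is holomorphic and bounded on the complex tube $\|\mathrm{Im}\,\xi\|<1/2$.

The limiting variance is $\mathrm Ef(\mathbf z)^2$, where, for some linear form $\alpha$ on symmetric matrices,

$$f(t)=\dot K_{jjjj}(t)-\dot K_{kkkk}(t)+\alpha(\dot S(t)).$$

Suppose that this variance is zero. Then $f$ vanishes on the product of the supports of the sources. Each support has an accumulation point. The identity theorem, applied to one coordinate at a time, gives $f\equiv0$ on $\mathbb R^p$.

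Let $t$ tend to infinity in the direction of a unit vector $u$. By dominated convergence,

$$\alpha\big(\mathcal A^{-1}\{(p+1)uu'-I\}\big)=0 .$$

The matrices $(p+1)uu'-I$ sum to $I$ as $u$ runs through an orthonormal basis. Their span therefore contains every $uu'$, and hence every symmetric matrix. It follows that $\alpha=0$.

Now integrate $f\equiv0$ over all coordinates except the $j$th, using the source laws. By (11) and $\int h_k\,dF_k=0$, we obtain $h_j\equiv0$. This contradicts Lemma 3. *Q.E.D.*

The main result follows.

**Theorem 3** *Let $S_1$ and $K$ be given by (5) and (7), and let $S_\Phi^*$ be the correction of $S_\Phi$. Then $S_1$, $S_\Phi$ and $S_\Phi^*$ are scatter matrices with the independence property. In every IC model whose sources have continuous distribution functions, the following statements hold for suitable $P_n$.*

*(i) The estimate based on $(S_1,S_\Phi)$ satisfies $(P_n\hat BA-I)_{jk}=O_P(n^{-1/2})$ unless both $z_j$ and $z_k$ are normal. If at most one source is normal, then $P_n\hat BA=I+O_P(n^{-1/2})$.*

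*(ii) If at most one source is normal, the estimate based on $(S_1,S_\Phi^*)$ satisfies (8). Up to $O_P(n^{-1})$, its error $P_n\hat BA-I$ is the average of a bounded, centred function of the $\mathbf z_i$. In particular, $\sqrt n(P_n\hat BA-I)$ has a centred normal limit.*

**Proof** The first assertion was shown in Section 2. By Lemma 3, $\lambda_j\ge0$, with equality exactly for the normal sources. Lemma 5 gives the required root-$n$ bounds. If $\lambda_j=\lambda_k>0$, then

$$\hat K_{jjjj}^4-\hat K_{kkkk}^4=(4\lambda_j^3+o_P(1))(\hat K_{jjjj}-\hat K_{kkkk}),$$

and this splits at rate $n^{-1/2}$ by the same lemma. Theorem 1 now proves (i).

For (ii), take $S_2=S_\Phi$. Then $d_j=\exp(\lambda_j^4)$ and $\hat S_2-D=O_P(n^{-1/2})$. Ties occur only when $\lambda_j=\lambda_k>0$. The derivation of (10) did not use the splitting condition, so (10) and Lemma 1 give $\log\hat d_j=\hat K_{jjjj}^4+O_P(n^{-1})$. Thus the hypotheses of Theorem 2 hold. Substitute the expansions of Lemma 5 in (8) and apply the central limit theorem. *Q.E.D.*

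**Remark 1** *Theorem 3 covers identically distributed Cauchy sources, skew sources, and continuous non-normal sources that share any finite number of moments with a normal law. Part (i) recovers every non-normal source even when several others are normal. In part (ii), the restriction to at most one normal source is needed for identifiability.*

### 3.4 Discussion of the Estimates

The closest earlier results are Theorem 2 of Oja et al. (2006) and its asymptotic version by Ilmonen et al. (2010). Both require distinct kurtoses. At ties, the population theory of Tyler et al. (2009) recovers only the subspace spanned by the tied sources. Nordhausen et al. (2012) diagonalize more than two scatter matrices, but identically distributed sources are tied in all of them. See Nordhausen and Ruiz-Gazen (2022) for a survey. We know of no earlier pair of scatter matrices with the guarantee of Theorem 3.

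Other kinds of method do separate identically distributed sources. JADE (Cardoso and Souloumiac, 1993) and the characteristic function estimate studied by Chen and Bickel (2005) optimize non-convex criteria. Cardoso (1990) works with eigenmatrices of the cumulant tensor. Yeredor (2000) and Goyal et al. (2014) use auxiliary directions, chosen by the user or at random. Anderson et al. (2015) treat heavy tails, assuming a moment of order greater than one or an orthogonal mixing matrix.

One could formally build a scatter matrix from any equivariant solution that is already available. Our construction needs no preliminary solution. After standardization, $\Phi$ is a quartic polynomial in $K$ and the correction is rational, so the rotation is found from one symmetric eigenvalue problem.

Several ingredients are borrowed. The matrix $M_2$ underlies the higher-order eigenvalue decomposition described by De Lathauwer et al. (2000). Quadratic equations for orthogonally decomposable tensors are studied by Boralevi et al. (2017). The map $N$ is a Newton step with a generalized inverse (Ben-Israel, 1966), written with Decell's (1965) formula. The operator $L_K$ follows the commutant approach of Maehara and Murota (2011). The tensor (7) combines Gaussian weighting (Caussinus and Ruiz, 1990; Anderson et al., 2015) with the diagonal Hessian of a log density under independence (Theis, 2004).

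The results are asymptotic for fixed $p$ and fixed source laws, and Theorem 3 does not cover sources with atoms. The matrix (5) is computed iteratively, direct evaluation of (7) involves $n^4$ quadruples, and the correction is costly for large $p$. The quartic matrix built from the covariance matrix and ordinary cumulants can be computed in time linear in $n$.

## 4 Two Examples

### 4.1 A Bivariate Calculation

Take $p=2$, $K_{1111}=a$, $K_{2222}=b$, $K_{1112}=\epsilon$ and $K_{1122}=K_{1222}=0$. When $K$ is the standardized cumulant tensor, FOBI diagonalizes

$$M_1=\begin{pmatrix}a&\epsilon\\ \epsilon&b\end{pmatrix}.$$

Direct multiplication gives

$$\Phi_{12}=a\epsilon(a^2-b^2+4\epsilon^2),\qquad \Phi_{11}-\Phi_{22}=a^4-b^4+(6a^2+2b^2)\epsilon^2 .$$

To imitate sampling error at a tie, put $a=1+\epsilon$ and $b=1-\epsilon$. The eigenvectors of $M_1$ are turned $22.5^\circ$ from the true axes, however small $\epsilon>0$ is. Those of $\Phi$ are turned by $\epsilon/2+O(\epsilon^2)$ radians. For $\epsilon=0.01$ this is about $0.29^\circ$.

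### 4.2 Corrected FOBI

Let $S_1$ be the covariance matrix, and let $K$ be the fourth cumulant tensor. Let $S_2$ be the FOBI scatter matrix, which equals $\mathrm E(\|\mathbf x\|^2\mathbf x\mathbf x')/(p+2)$ for centred $\mathbf x$ with covariance $I$. Standardize the sources to mean zero and variance one, and put $\gamma_j=\mathrm Ez_j^3$ and $\kappa_j=\mathrm Ez_j^4-3$. Then $\lambda_j=\kappa_j$ and $d_j=1+\kappa_j/(p+2)$. Discrete sources are now allowed.

**Corollary 1** *Suppose that the sources have finite eighth moments and at most one $\kappa_j$ is zero. Then the estimate based on $(S_1,S_2^*)$ satisfies (8). Up to $O_P(n^{-1})$, the $(j,j)$ entry of $P_n\hat BA-I$ is the sample average of $(1-z_j^2)/2$, and for $j\neq k$ the $(j,k)$ entry is the sample average of*

$$\frac{\kappa_j\{z_j^3-\gamma_j-(3+\kappa_j)z_j\}z_k-\kappa_k\{z_k^3-\gamma_k-3z_k\}z_j}{\kappa_j^2+\kappa_k^2}.$$

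**Proof** The root-$n$ bounds follow from the central limit theorem. By the proof of Theorem 2, we need only verify (9) when $\kappa_j=\kappa_k$.

Let $m$ be the vector of moments of $\mathbf z$ of orders one to four, and $\hat m$ its sample version. Then $c_j-c_k=G(\hat m)$, where $G$ is smooth near $m$ and $G(m)=0$. The vector $\sqrt n(\hat m-m)$ lies in the range $\mathcal W$ of its covariance matrix, and has a normal limit that is nonsingular on $\mathcal W$.

If the first derivative of $G$ at $m$ is nonzero on $\mathcal W$, then $G(\hat m)$ splits at rate $n^{-1/2}$. Otherwise $nG(\hat m)$ converges in law to a quadratic form in the normal limit. This is almost surely nonzero unless the second derivative also vanishes on $\mathcal W$. It therefore suffices to find a line through $m$ in $m+\mathcal W$ along which $G$ has a nonzero first or second derivative.

Replace $dF_j$ by $(1+t\eta)\,dF_j$, with $\eta$ bounded and $\mathrm E\eta(z_j)=0$. This moves $m$ along a line in $m+\mathcal W$ and keeps the sources independent. Hence $V=I$ in Lemma 2, $c_k$ is constant, and

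$$c_j=\log\frac{\beta(t)+p-1}{p+2},$$

where $\beta(t)$ is the standardized fourth moment of the perturbed source. We must make $\beta'(0)$ or $\beta''(0)$ nonzero.

If $F_j$ has at least three support points, then $1,z_j,z_j^2$ are linearly independent. We can thus also require $\mathrm E\{\eta(z_j)z_j\}=0$ and $\mathrm E\{\eta(z_j)z_j^2\}=1$. With $\beta_0=\beta(0)>0$ and some constant $c$,

$$\beta(t)=\frac{\beta_0+ct}{(1+t)^2}=\beta_0+(c-2\beta_0)t+(3\beta_0-2c)t^2+O(t^3).$$

The coefficients of $t$ and $t^2$ cannot both vanish. If $F_j$ has two support points, with masses $\mu$ and $1-\mu$, then $\beta=1/\{\mu(1-\mu)\}-3$. This has a positive second derivative in $\mu$, and $\mu$ is a non-constant affine function of $t$ for nonzero $\eta$. This proves (9), and hence (8).

Finally, expanding the sample cumulant and the standardization shows that, for $j\ne k$, $\hat K_{jjjk}$ is the average of $\{z_j^3-\gamma_j-(3+\kappa_j/2)z_j\}z_k$, up to $O_P(n^{-1})$. Substitution in (8) gives the stated formulas. *Q.E.D.*

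This is the first-order expansion that Miettinen et al. (2015) obtained for JADE. For identically distributed uniform sources, FOBI is inconsistent by Proposition 1. The corrected estimate has the same population scatter matrices, and each off-diagonal entry of $\sqrt n(P_n\hat BA-I)$ has a normal limit with variance $13/28$.
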